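# A One-Induction Proof of the Excess Risk Bound for Incomplete and Inaccurate Supervision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Zhao, Jiang and Zhou (KDD 2019) learn a classifier from accurate positive, noisy negative and unlabeled data. Their main theorem bounds the excess risk by $O(1/\sqrt{n_{\tilde P}}+1/\sqrt{n_{\tilde N}}+1/\sqrt{n_U})$ for bounded Lipschitz losses, bounded hardness and Rademacher complexity $O(1/\sqrt n)$. The usual route to such a bound combines symmetrization, contraction and McDiarmid's inequality. We replace all three by one induction, whose step exchanges a maximizer with an independent copy. The proof is self-contained and gives explicit constants. It assumes exact weights and priors, a proportional split of the positive data, and an unbiased positive-unlabeled term. The last condition cannot simply be dropped: if that term averages the observed positives without weights, as the printed objective does, the theorem fails on a three-point example. Inserting one weight repairs it.

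**KEYWORDS:** weakly supervised learning, label noise, excess risk, Rademacher complexity

## 1 INTRODUCTION

In many learning tasks labels are both scarce and unreliable. In bug detection, for example, a file reported as buggy is buggy, a file marked clean may not be, and most files are never inspected. For this setting Zhang et al. [17] proposed the LIoIS method. It minimizes a convex combination of an importance-weighted risk and a positive-unlabeled (PU) risk, and their Theorem 4 bounds the excess risk of the minimizer.

That theorem is printed without proof. The simplest proof we know for bounds of this type is the textbook one, carried out for PU learning in [13]. It makes three passes over the sample. A martingale argument concentrates the largest deviation around its mean, a ghost sample introduces random signs, and an induction removes the loss function.

In this paper we show that one pass is enough. Our contributions are as follows.

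- **A simpler proof.** A three-line inequality (Lemma 1) turns one centered loss term directly into one Rademacher term of the *predictor*. One induction (Lemma 2) then gives the high-probability bound (Theorem 1). We assume a bounded Lipschitz loss, hardness bounded away from one, exact weights and priors, and an unbiased PU term. The rate in $n_{\tilde P}$ also needs a proportional split of the positive data.
- **The scope of the theorem.** The population risk of [17] averages its PU term over the *true* positives, whereas the empirical objective, their Eq. (9), uses the *observed* positives. Under instance-dependent noise these differ, and Theorem 4 read literally is false (Theorem 3). Theorem 1 proves it for the sample version of the population risk, and for observed positives with one weight inserted. Theorem 2 covers Eq. (9) exactly as printed, with explicit terms for the bias and the estimated priors.

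Section 2 reviews related work and Section 3 fixes notation. Section 4 gives the proof, Section 5 examines the printed objective, and Section 6 concludes.

## 2 RELATED WORK

**Incomplete and inaccurate supervision.** The unbiased PU risk is due to du Plessis et al. [5, 6]. Niu et al. [13] bound its excess risk, and Sakai et al. [15] combine it with the supervised risk. These two analyses are the closest to the theorem studied here. Importance weighting for label noise appears in [9], and the repair we use is the inverse propensity weighting of [2, 4]. Our statements about [17] concern the conference paper. We have not been able to consult the longer version that it announces.

**Rademacher analysis.** The standard argument is developed in [1, 8, 11] and [16, Chapter 26], and our proof borrows several ideas from the literature. The induction with an arbitrary offset, and the assignment of opposite signs to two maximizers, come from the contraction proof of Meir and Zhang [12]; see also Maurer [10]. Renaming two independent examples is the basic device of stability analysis [3]. Applying Hoeffding's lemma one coordinate at a time is how McDiarmid's inequality is proved [11]. Potentials that mix real examples with Rademacher terms are used in online learning by Rakhlin et al. [14, Section 7.1]. Our contribution is to arrange these ideas into a single step, so that none of the three classical theorems has to be proved or cited.

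## 3 PRELIMINARIES

Let $x$ be an instance with true label $y$ and observed label $\hat y$, both in $\{\pm1\}$. Write $P,N$ for the laws of $x$ given $y=+1,-1$, and $\tilde P,\tilde N$ for its laws given $\hat y=+1,-1$. The corresponding priors $\theta_P,\theta_N,\theta_{\tilde P},\theta_{\tilde N}$ are positive, and $U$ is the marginal law of $x$.

**Loss and function family.** The loss $\ell(t,y)$ takes values in $[0,B]$, where $B>0$, and is $L$-Lipschitz in $t$. The risk is $R(g)=\mathbb E\,\ell(g(x),y)$, and $g^*$ minimizes it over $\mathcal G$. With independent uniform signs $\epsilon_i$ and $x_i\sim Q$, the Rademacher complexity is

$$\mathfrak R_n(\mathcal G;Q)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\epsilon_i g(x_i).$$

We adopt the usual measurability conventions. Members of $\mathcal G$ are integrable under the sampling laws, each is a pointwise limit of a sequence from one fixed countable subfamily, and empirical minimizers are measurable.

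**One-sided noise.** We assume that $\hat y=+1$ implies $y=+1$, and that the hardness $h(x)=\Pr[\hat y=-1\mid x,y=+1]$ is at most $h<1$. The weights are

$$\sigma_+(x)=\frac1{1-h(x)},\qquad \sigma_-(x)=\Pr[y=-1\mid x,\hat y=-1].$$

Since $\{\hat y=+1\}\subseteq\{y=+1\}$ and $\{y=-1\}\subseteq\{\hat y=-1\}$, conditioning on $x$ gives the first two of the identities

$$\theta_{\tilde P}\,\sigma_+\,d\tilde P=\theta_P\,dP,\qquad \theta_{\tilde N}\,\sigma_-\,d\tilde N=\theta_N\,dN,\qquad dU=\theta_P\,dP+\theta_N\,dN.\tag{1}$$

The third is the law of total probability. Put $\kappa=\theta_{\tilde P}/(1-h)$. Integrating the first identity shows that $\theta_P\le\kappa$.

**Definition 1 (Empirical LIoIS Risk).** Fix $\gamma\in[0,1]$ and a measurable weight $w$ with values in $[0,\kappa]$, and let $\bar\ell(t)=\ell(t,+1)-\ell(t,-1)$. For $j=1,\dots,4$, let $S_j$ be independent samples, each consisting of $n_j\ge1$ i.i.d. points from $Q_j$. Define

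$$\widehat R(g)=\sum_{j=1}^4\frac1{n_j}\sum_{x\in S_j}\phi_j(g(x),x),$$

where

| $j$ | $Q_j$ | $\phi_j(t,x)$ | $a_j$ |
|---|---|---|---|
| 1 | $\tilde P$ | $(1-\gamma)\theta_{\tilde P}\,\sigma_+(x)\,\ell(t,+1)$ | $(1-\gamma)\kappa$ |
| 2 | $Q_2$ | $\gamma\, w(x)\,\bar\ell(t)$ | $2\gamma\sup w$ |
| 3 | $\tilde N$ | $(1-\gamma)\theta_{\tilde N}\,\sigma_-(x)\,\ell(t,-1)$ | $(1-\gamma)\theta_{\tilde N}$ |
| 4 | $U$ | $\gamma\,\ell(t,-1)$ | $\gamma$ |

We write $n_{\tilde P}=n_1+n_2$, $n_{\tilde N}=n_3$ and $n_U=n_4$. The constants $a_j$ are chosen so that

$$|\phi_j(s,x)-\phi_j(t,x)|\le a_j\min\{L|s-t|,\,B\}.\tag{2}$$

By (1), the mean $J(g)=\mathbb E\widehat R(g)$ is

$$J(g)=R(g)+\gamma\int\bar\ell(g(x))\,\big(w\,dQ_2-\theta_P\,dP\big).\tag{3}$$

We call the PU term *unbiased* if $w\,dQ_2=\theta_P\,dP$, in which case $J=R$. There are two cases of interest.

- **(a)** $Q_2=P$ and $w=\theta_P$. This is the sample version of the population risk in [17]. If the hardness is constant, then $\tilde P=P$ and the observed positives form such a sample.
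- **(b)** $Q_2=\tilde P$ and $w=\theta_{\tilde P}\sigma_+$. This uses observed positives and allows instance-dependent hardness.

*Remark 1.* The PU risk in [17] has $2\ell(t,+1)$ in place of $\bar\ell(t)$. That form rests on the symmetry condition $\ell(t,+1)+\ell(t,-1)=1$ of [5]. Under this condition the two objectives differ by a constant and have the same minimizers. Using $\bar\ell$, as in [6], lets us treat all bounded Lipschitz losses at once.

## 4 LEARNING GUARANTEE BY EXCHANGE

In this section we first exchange one example for a Rademacher term, then repeat the exchange along the sample, and finally apply the result to LIoIS.

### 4.1 Exchanging One Example

**Lemma 1 (Exchange).** *Let $\mathcal G$ be finite and let $A:\mathcal G\to\mathbb R$ be arbitrary. Let $f(g,x)$ be bounded and measurable, with $|f(g,x)-f(g',x)|\le K|g(x)-g'(x)|$. For a random point $x$ and an independent uniform sign $\epsilon$,*

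$$\mathbb E\max_g\big[A(g)+\mathbb Ef(g,\cdot)-f(g,x)\big]\le\mathbb E\max_g\big[A(g)+2K\epsilon g(x)\big].$$

**Proof.** Let $g_x$ attain the maximum on the left, with ties broken in a fixed order, and let $x'$ be an independent copy of $x$. The left side equals $\mathbb E[A(g_x)+f(g_x,x')-f(g_x,x)]$. Exchanging $x$ and $x'$ in the middle term and in half of the first term, we rewrite it as

$$\begin{aligned}
&\ \mathbb E\big[\tfrac12A(g_x)+\tfrac12A(g_{x'})+f(g_{x'},x)-f(g_x,x)\big]\\
\le&\ \tfrac12\,\mathbb E\big[A(g_x)+A(g_{x'})+2K|g_{x'}(x)-g_x(x)|\big]\\
\le&\ \tfrac12\,\mathbb E\Big[\max_g\big(A(g)+2Kg(x)\big)+\max_g\big(A(g)-2Kg(x)\big)\Big].
\end{aligned}$$

In the last step, whichever of $g_x,g_{x'}$ is larger at $x$ goes into the first maximum, and the other goes into the second. The last line is the right side of the lemma. $\square$

### 4.2 Exchanging the Whole Sample

The only further tool is Hoeffding's lemma [7] for a single random variable. If $W$ takes values in an interval of length $2b$, then

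$$\mathbb Ee^{\lambda W}\le e^{\lambda\mathbb EW+\lambda^2b^2/2}.\tag{4}$$

Indeed, the second derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda W}$ is the variance of a law on that interval, so it is at most $b^2$.

**Lemma 2 (Iterated Exchange).** *Let $\mathcal G$ be finite, and let $x_1,\dots,x_n$ be independent points, not necessarily identically distributed. Suppose that $f_i$ satisfies the hypothesis of Lemma 1 with constant $K_i$, and that $|f_i|\le b_i$. With independent uniform signs $\epsilon_i$, put*

$$\xi_i(g)=\mathbb Ef_i(g,x_i)-f_i(g,x_i),\qquad r_i(g)=2K_i\epsilon_ig(x_i).$$

*Then for every $A:\mathcal G\to\mathbb R$ and $\lambda>0$,*

$$\ln\mathbb E\exp\Big(\lambda\max_{\mathcal G}\Big[A+\sum_{i\le n}\xi_i\Big]\Big)\le\lambda\,\mathbb E\max_{\mathcal G}\Big[A+\sum_{i\le n}r_i\Big]+\frac{\lambda^2}2\sum_{i\le n}b_i^2 .$$

**Proof.** We use induction on $n$, the case $n=0$ being an equality. Define

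$$W=\mathbb E\Big[\max_{\mathcal G}\Big(A+\xi_n+\sum_{i<n}r_i\Big)\ \Big|\ x_n\Big].$$

Condition on $x_n$ and apply the induction hypothesis with offset $A+\xi_n$. This bounds the left side by $\ln\mathbb Ee^{\lambda W}+\frac{\lambda^2}2\sum_{i<n}b_i^2$.

Changing $x_n$ moves each $\xi_n(g)$, and hence $W$, by at most $2b_n$. By (4), $\ln\mathbb Ee^{\lambda W}\le\lambda\mathbb EW+\lambda^2b_n^2/2$.

Finally, condition on $(x_i,\epsilon_i)_{i<n}$ and apply Lemma 1 with offset $A+\sum_{i<n}r_i$. This gives $\mathbb EW\le\mathbb E\max_{\mathcal G}[A+\sum_{i\le n}r_i]$. $\square$

### 4.3 Excess Risk of LIoIS

For $\delta\in(0,1)$, define

$$M=2L\sum_{j=1}^4a_j\,\mathfrak R_{n_j}(\mathcal G;Q_j),\qquad V=B^2\sum_{j=1}^4\frac{a_j^2}{n_j},\qquad \Delta=M+\sqrt{2V\ln(1/\delta)}.$$

**Theorem 1 (Excess Risk of LIoIS).** *In the setting of Section 3, suppose that the PU term is unbiased, as in case (a) or (b). Let $\hat g$ minimize $\widehat R$ over $\mathcal G$. Then, with probability at least $1-\delta$,*

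$$R(\hat g)-R(g^*)\le\Delta .$$

*Suppose further that $n_1,n_2\ge\rho\, n_{\tilde P}$ for some $\rho>0$. Suppose also that $\mathfrak R_n(\mathcal G;Q_j)\le C_{\mathcal G}/\sqrt n$, at $n=n_{\tilde P}$ for $j=1,2$ and at $n=n_j$ for $j=3,4$. Then*

$$\Delta\le\Big(2LC_{\mathcal G}+B\sqrt{2\ln(1/\delta)}\Big)\left(\frac{(1+\gamma)\kappa}{\rho\sqrt{n_{\tilde P}}}+\frac{(1-\gamma)\theta_{\tilde N}}{\sqrt{n_{\tilde N}}}+\frac{\gamma}{\sqrt{n_U}}\right).$$

**Proof.** Put the four samples into one list. To a point $x_i$ of $S_j$, attach

$$f_i(g,x)=\frac{\phi_j(g(x),x)-\phi_j(g^*(x),x)}{n_j}.$$

By (2) we may take $K_i=a_jL/n_j$ and $b_i=a_jB/n_j$, so that $\sum_ib_i^2=V$. Let

$$Z=\sup_{g\in\mathcal G}\sum_i\xi_i(g)=\sup_{g\in\mathcal G}\Big[J(g)-J(g^*)-\widehat R(g)+\widehat R(g^*)\Big].$$

Apply Lemma 2 with $A=0$ to a finite subfamily of $\mathcal G$. A maximum of a sum is at most the sum of the maxima, so $\mathbb E\max\sum_ir_i\le M$. Now let the finite subfamily increase to the countable one, which has the same supremum $Z$ by bounded convergence. Monotone convergence gives

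$$\mathbb Ee^{\lambda Z}\le e^{\lambda M+\lambda^2V/2}.$$

Markov's inequality with $\lambda=\sqrt{2\ln(1/\delta)/V}$ yields

$$\Pr[Z>\Delta]\le\delta.\tag{5}$$

Since $J=R$ and $\widehat R(\hat g)\le\widehat R(g^*)$, we have $R(\hat g)-R(g^*)\le Z$. This proves the first claim.

For the second, $n\mathfrak R_n$ is nondecreasing in $n$, by Jensen's inequality applied to the last sign. Hence for $j=1,2$ we have $\mathfrak R_{n_j}(\mathcal G;Q_j)\le C_{\mathcal G}/(\rho\sqrt{n_{\tilde P}})$, and also $1/\sqrt{n_j}\le1/(\rho\sqrt{n_{\tilde P}})$. It remains to use $\sqrt V\le B\sum_ja_j/\sqrt{n_j}$ and $a_1+a_2\le(1+\gamma)\kappa$. $\square$

*Remark 2.* The table compares the two proofs when both are written out from first principles.

| Task | Standard proof | This proof |
|---|---|---|
| Introduce signs | ghost sample, Jensen's inequality, sign-flip invariance | Lemma 1 |
| Remove the loss | contraction step, with its own induction | Lemma 1 |
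| Obtain the tail | martingale decomposition, a second induction, and (4) | (4), inside the only induction |

The Rademacher complexity of the loss class never appears. The constants are also no worse. For $\gamma=1$ in case (a), the complexity terms are half those of [13, Theorem 2]. This saving comes from using a one-sided deviation, which the standard tools also allow.

*Remark 3.* Theorem 4 of [17] hides the dependence on $\delta$ in its $O(\cdot)$, and for that statement even (4) is unnecessary. Applying Lemma 1 to each point in turn gives $\mathbb EZ\le M$. Since $Z\ge0$, Markov's inequality bounds the excess risk by $M/\delta$ with probability at least $1-\delta$, as in [16, Theorem 26.3].

## 5 THE OBJECTIVE AS PRINTED

Eq. (9) of [17] uses estimated priors, and it pairs a constant weight with a sample from $\tilde P$. In this section we bound the cost of both choices and show that the second can prevent convergence.

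### 5.1 Estimated Priors and Bias

Let $\widehat R'$ be obtained from $\widehat R$ by replacing $\theta_{\tilde P}$ in $\phi_1$ by $\hat\theta$, $\theta_{\tilde N}$ in $\phi_3$ by $1-\hat\theta$, and $w$ in $\phi_2$ by $\hat w$. These estimates may depend on the data arbitrarily. For a symmetric loss, $Q_2=\tilde P$ and $\hat w=\hat\theta_P$, the objective $\widehat R'$ is Eq. (9) of [17] up to a term independent of $g$.

**Theorem 2 (Excess Risk with Bias and Estimated Priors).** *In the setting of Section 3, with any $Q_2$ and $w$, let $\hat g'$ minimize $\widehat R'$ over $\mathcal G$. With probability at least $1-\delta$,*

$$R(\hat g')-R(g^*)\le\Delta+2\gamma B\,\|wQ_2-\theta_PP\|+2\gamma B\sup|\hat w-w|+\frac{2(1-\gamma)B}{1-h}\,|\hat\theta-\theta_{\tilde P}|,$$

*where $\|\cdot\|$ is the total variation norm of a signed measure.*

**Proof.** The proof of (5) did not use unbiasedness. So with probability at least $1-\delta$,

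$$J(\hat g')-J(g^*)\le\Delta+\widehat R(\hat g')-\widehat R(g^*).$$

Any two values of $\bar\ell$ differ by at most $2B$. By (3), replacing $J$ by $R$ on the left therefore costs at most $2\gamma B\|wQ_2-\theta_PP\|$. Replacing $\widehat R$ by $\widehat R'$ on the right costs at most

$$2\gamma B\sup|\hat w-w|+(1-\gamma)B\Big(\frac1{1-h}+1\Big)|\hat\theta-\theta_{\tilde P}|.$$

Finally, $\widehat R'(\hat g')\le\widehat R'(g^*)$. $\square$

*Remark 4.* Suppose that the labeled data are $m$ i.i.d. draws of $(x,\hat y)$, and let $\hat\theta=n_{\tilde P}/m$ as in [17]. Hoeffding's inequality [7] gives $|\hat\theta-\theta_{\tilde P}|\le\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta$, and Theorem 2 applies conditionally on the observed labels. Hence case (b) with $\hat w=\hat\theta\sigma_+$ keeps the rate of Theorem 1, with probability at least $1-2\delta$, without knowledge of any prior. As in Eq. (9) of [17], the weights $\sigma_\pm$ remain exact.

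### 5.2 A Counterexample

**Theorem 3 (Failure without Reweighting).** *For each $\gamma\in(0,1]$ there are a three-point distribution with $h=1/2$, a symmetric bounded Lipschitz loss, and a two-element family with $\mathfrak R_n\le1/\sqrt n$, for which the following holds. Take $Q_2=\tilde P$ and $\hat w=\hat\theta_P$, and let all $n_j\to\infty$. If $\hat\theta\to\theta_{\tilde P}$ in probability and $\Pr[\hat\theta_P\ge1/5]\to1$, then*

$$\Pr\big[R(\hat g')-R(g^*)=\gamma/24\big]\to1 .$$

**Proof.** Take two positive points $u,v$ and one negative point $z$, with masses

$$p_u=\frac14-\frac\gamma{48},\qquad p_v=\frac14+\frac\gamma{48},\qquad p_z=\frac12 .$$

Set $h(u)=0$ and $h(v)=1/2$, and use the ramp loss $\ell(t,y)=\max\{0,\min\{1,(1-ty)/2\}\}$. Let $\mathcal G=\{g_u,g_v\}$, where $g_s$ equals $+1$ at $s$ and $-1$ elsewhere. Under any sampling law,

$$\mathfrak R_n=\frac1{2n}\,\mathbb E\Big|\sum_i\epsilon_i(g_u-g_v)(x_i)\Big|\le\frac1{\sqrt n}.$$

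We have $R(g_u)=p_v$ and $R(g_v)=p_u$. Thus $g^*=g_v$, and $g_u$ has excess risk $\gamma/24$. The observed positives, however, favor $u$:

$$\tilde P(u)-\tilde P(v)=\frac{2p_u-p_v}{2p_u+p_v}=\frac{12-3\gamma}{36-\gamma}\ge\frac14 .$$

Consider $\widehat R'(g_u)-\widehat R'(g_v)$. By (1) and the law of large numbers, the contribution of $S_1,S_3,S_4$ tends in probability to

$$(1-\gamma)(p_v-p_u)+\gamma(p_u-p_v)\le\gamma/24 .$$

The contribution of $S_2$ is $-2\gamma\hat\theta_PD$, where $D$ is the frequency of $u$ minus that of $v$ in $S_2$. With probability tending to one, $D\ge1/5$ and $\hat\theta_P\ge1/5$, so this contribution is at most $-2\gamma/25$. Since $2/25>1/24$, the minimizer is $g_u$ with probability tending to one. $\square$

*Remark 5.* The true prior $\theta_P=1/2$ satisfies the condition on $\hat\theta_P$. So does the pseudo-label estimate of [17], when it is computed from i.i.d. labeled data with a classifier in $\mathcal G$. That estimate is at least the smaller of the frequencies of $u$ and $v$, which tends to $p_u\ge11/48>1/5$.

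## 6 CONCLUSION

We proved the excess risk bound for LIoIS with one exchange inequality and one induction, under the assumptions of Theorem 1. The bound holds when the PU term samples the true positives or reweights the observed ones. With unweighted observed positives it can fail, and Theorem 2 bounds the resulting bias. Our analysis treats the weights $\sigma_\pm$ as known, and a guarantee that includes their estimation is left for future work.
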